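# The Price of an Unknown Coupling in Discrete-time LQG Mean Field Social Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much data decentralized agents need in discounted linear-quadratic-Gaussian (LQG) mean field (MF) social control with coupled dynamics. We assume nondegenerate Gaussian noise, zero initial mean and known individual dynamics. The coupling matrix is unknown within a compact set, and each of the $N$ agents feeds back only its own states. The main case is a coupling that destabilizes the MF under the usual Riccati law, with simple dominant eigenvalues. If such a coupling is known, the least loss per agent has order $N^{-\alpha}$ for an explicit $\alpha\in(0,1)$. First, we construct a single law that uses no data, loses $O(1/N)$ at stable couplings, and loses $O(N^{-\alpha}(\log N)^{1-\alpha})$ in the main case. Second, we prove that the logarithm is unavoidable for every data-free law that attains a better power of $N$ at some other coupling. Finally, we consider a set of such unstable couplings with nonempty interior, and $T$ samples from a stable experiment with bounded probing. The optimal uniform factor over $N^{-\alpha}$ is $\big(1+\log^2N/(S+\log N)\big)^{1-\alpha}$, where $S=T$ if the MF state is recorded and $S=Tr^2/N^2$ if only $r$ agents are. Thus two agents need order $\log^2N$ samples with the MF state, and order $N^2\log^2N$ without it, to match a designer who knows the coupling.

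## I. Introduction

In MF social control, many weakly coupled agents cooperate to minimize the sum of their costs [2]. For LQG models, two algebraic Riccati equations (AREs) give a decentralized law. Its loss per agent against the centralized optimum is $O(1/\sqrt N)$ in [3] and $O(1/N)$ in [4], [5]. The infinite-horizon results assume that the fluctuations of the MF are stable under the decentralized law.

Less is known without this stability. For discounted MF Markov decision processes, [6] gives upper bounds whose exponent depends on the discount factor. For stationary MF games, [7] gives a lower bound of a similar form for the MF equilibrium policy. Neither work addresses the cost of not knowing the dynamics.

Unknown dynamics have been treated by adaptive control with cost coupling [8], by Thompson sampling with a shared MF [9], by model-free Riccati iterations [10], [11], and by function approximation [12]. Lower bounds for learning a centralized regulator are given in [13].

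The closest work is that of Zhang, Wang and Chen [1]. They study a discounted model with a coupling term in the dynamics, and compute the Riccati gains from records of two agents and the MF state. Their rank conditions concern exact expectations. This leaves open how long a noisy record must be, whether the MF state must be recorded, and what can be achieved with no record at all.

We answer these questions for the coupling matrix, which is the part of the model that the difference of two agents cannot reveal. To isolate its effect, we take the individual dynamics as known and the initial mean as zero. The lower bounds remain valid when the individual dynamics are also unknown.

The contributions are as follows.

- We construct a decentralized law for any compact set of couplings with stabilizing Riccati solutions. It needs neither data nor the MF state, and the weights may be indefinite. Its loss is $O(1/N)$ at stable couplings and $O(N^{-\alpha}(\log N)^{1-\alpha})$ at unstable couplings with simple dominant eigenvalues (Theorems 1 and 2a).
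- At the latter couplings the optimal order with a known model is $N^{-\alpha}$. A data-free law that attains a better power of $N$ at any other coupling must pay the factor $(\log N)^{1-\alpha}$. This holds for nonlinear, randomized, history-dependent and asymmetric laws (Theorem 2b).
- For a stable version of the experiment in [1], and a compact set of such unstable couplings with nonempty interior, we find the optimal uniform factor for every record length, with and without the MF state (Theorem 3).

The logarithm is a control counterpart of the price of adaptation that Lepskii [14] found in nonparametric estimation. Our two-point bound follows the pattern of the constrained risk inequality of Brown and Low [15], and Theorem 1 is modeled on the oracle inequality for thresholding [16]. Dead zones [17] and periodic alternation of probing and control [18] are established devices of adaptive control. The additional difficulty here is that the agents act on the signal they are trying to detect, and they do not detect it at the same time.

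Section II describes the problem. Section III designs the law and treats a known coupling. Section IV treats an unknown coupling. Section V gives an example, and Section VI concludes. The proofs are in the appendices.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\rho(\cdot)$ for the spectral radius. Also $|x|_Q^2=x^\top Qx$ and $a_+=\max\{a,0\}$. Relative entropy is denoted by $\mathrm{KL}$. Positive constants $c,C$ may change between lines. They do not depend on $N$, on the record size or on the control law. The relation $a\asymp b$ means $cb\le a\le Cb$.

## II. Problem Description

Consider $N\ge2$ agents with states $x_{ik}\in\mathbb R^n$, inputs $u_{ik}\in\mathbb R^m$ and dynamics
$$x_{i(k+1)}=Ax_{ik}+Gz_k+Bu_{ik}+w_{ik},\qquad z_k=\frac1N\sum_{i=1}^Nx_{ik}.\tag{1}$$
For $0<\gamma<1$ and symmetric $Q,R$, the social cost is
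$$J_{soc}(u)=\sum_{i=1}^N\mathbb E\sum_{k=0}^\infty\gamma^k\big[|x_{ik}-\Gamma z_k|_Q^2+|u_{ik}|_R^2\big].$$
This is the model of [1], in coordinates in which the noise covariance is the identity. All coefficients except $G$ are known.

**Assumption 1.** The vectors $x_{i0}\sim\mathcal N(0,\Sigma_0)$, with $\Sigma_0>0$, and $w_{ik}\sim\mathcal N(0,I_n)$ are mutually independent.

The AREs and their gains are
$$\begin{aligned}
P&=Q+\gamma A^\top P(A-BK),& K&=\gamma R_P^{-1}B^\top PA,\\
\Pi&=\bar Q+\gamma(A+G)^\top\Pi(A+G-BK-B\bar K),& K+\bar K&=\gamma R_\Pi^{-1}B^\top\Pi(A+G),
\end{aligned}\tag{2}$$
where $\bar Q=(I-\Gamma)^\top Q(I-\Gamma)$ and $R_X=R+\gamma B^\top XB$. Put
$$A_K=A-BK,\qquad F=F(G)=A_K+G,\qquad \lambda=\lambda(G)=\rho(F).$$

**Assumption 2.** The coupling lies in a known compact set $\mathcal G\subset\mathbb R^{n\times n}$. For every $G\in\mathcal G$, (2) has symmetric solutions such that $R_P>0$, $R_\Pi>0$, and both $\sqrt\gamma A_K$ and $\sqrt\gamma(F-B\bar K)$ are Schur.

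**Remark 1.** These are the stabilizing solutions computed in [1], for semidefinite or indefinite weights. The gain $K$ does not depend on $G$. A stabilizing solution is unique, and the derivative of the ARE there is an invertible Lyapunov operator. Hence $\Pi$ and $\bar K$ are continuous on $\mathcal G$.

A *decentralized law* specifies each $u_{ik}$ as a Borel function of $(\mathcal D,x_{i0},\dots,x_{ik})$. Here $\mathcal D$ consists of any training data and random seeds. It is available to all agents and is independent of the variables in Assumption 1. Apart from $\mathcal D$, this is the own-state information pattern of [3], and it contains the decentralized feedback of [1].

A control is *stabilizing* if $\sum_{i,k}\gamma^k\mathbb E(|x_{ik}|^2+|u_{ik}|^2)<\infty$. Let $J^*_{soc}$ be the least cost of a stabilizing centralized control that knows $G$. The *loss* of a stabilizing law is
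$$\Delta_N(u;G)=\frac1N\big(J_{soc}(u)-J^*_{soc}\big).$$
Other laws are assigned infinite loss. Under the semidefiniteness and detectability assumptions of [1], their cost is infinite in any case. The benchmark for a known coupling is $\Delta_N^*(G)=\inf_u\Delta_N(u;G)$, where $u$ ranges over decentralized laws.

**Problem 1.** Determine how close a single decentralized law can come to $\Delta_N^*(G)$ simultaneously for all $G\in\mathcal G$.

**Definition 1.** A coupling is *stable* if $\gamma\lambda^2<1$. It is *simply unstable* if $\gamma\lambda^2>1$ and every eigenvalue of $F$ of modulus $\lambda$ is algebraically simple. In the second case put
$$\alpha=\alpha(G)=\frac{\log(1/\gamma)}{2\log\lambda}\in(0,1),\qquad t_N(G)=\frac{\log N}{2\log\lambda},\qquad\sigma_k=\frac{\lambda^k}{\sqrt N}.$$

Thus $t_N(G)$ is the time at which an MF fluctuation of size $N^{-1/2}$ grows to size one. We have
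$$\gamma^{t_N(G)}=N^{-\alpha},\qquad\gamma^k=(N\sigma_k^2)^{-\alpha}.\tag{3}$$
Simple eigenvalues and their spectral projections depend analytically on the matrix. So on a compact set of simply unstable couplings, $\lambda(G)$ is Lipschitz and
$$\lambda^k\le\|F^k\|\le C\lambda^k.\tag{4}$$
Unless stated otherwise, constants in statements about simply unstable couplings are uniform on such compact sets.

Write $v_{ik}=u_{ik}+Kx_{ik}$ and $V_k^2=N^{-1}\sum_i|v_{ik}|^2$. Let $\bar v_k$ and $\bar w_k$ be the population averages of $v_{ik}$ and $w_{ik}$. Then
$$z_{k+1}=Fz_k+B\bar v_k+\bar w_k.\tag{5}$$
We denote by $z_k^0$ the solution with $\bar v\equiv0$. At time $k+1$, agent $i$ can compute the residual
$$y_{ik}=x_{i(k+1)}-Ax_{ik}-Bu_{ik}=Gz_k+w_{ik}.\tag{6}$$
Conversely, its states can be recovered from its initial state and residuals. Hence a decentralized law is the same as a choice of each $v_{ik}$ as a function of $(\mathcal D,x_{i0},y_{i0},\dots,y_{i(k-1)})$. This correspondence does not involve $G$.

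**Lemma 1.** Let Assumptions 1 and 2 hold, and put $\mathcal E(G)=\sum_k\gamma^k\mathbb E(|z_k|^2+V_k^2)$. For every law and every $G\in\mathcal G$,
$$c\,\Delta_N(u;G)\le\mathcal E(G)\le C\big(\Delta_N(u;G)+1/N\big),\tag{7}$$
$$\mathcal E(G)\le\frac CN+C\sum_k\gamma^k\mathbb E\big(|Gz_k|^2+V_k^2\big).\tag{8}$$

*Proof.* See Appendix A.

**Remark 2.** With zero initial mean, the decentralized law of [1] is $v\equiv0$. It is not stabilizing when $\gamma\lambda^2>1$. The $O(1/\sqrt N)$ bound in [1, Lemma 1] therefore needs an additional stability hypothesis, such as the one in [3, A2]. Section V gives an instance in which no own-state law attains that bound.

## III. Decentralized MF Social Control Design

### A. A threshold law

We first construct a block of inputs that contracts the MF, in the discounted sense, for every $G\in\mathcal G$. It must work even though the agents hold different observations. Progress is measured by the seminorm
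$$[z]_G=\max_{0\le j<n}|GF^jz|.$$

**Lemma 2.** Under Assumption 2, there are an integer $\tau\ge n$ and Borel maps $\phi_0=0,\phi_1,\dots,\phi_{\tau-1}$, independent of $G$ and $N$, with the following properties.

a) $|\phi_j(\eta_0,\dots,\eta_{j-1})|\le C\max_{l<j}|\eta_l|$.

b) Let $G\in\mathcal G$, and let arbitrary vectors satisfy
$$z_{j+1}=Fz_j+\frac BN\sum_i\phi_j(\eta_{i0},\dots,\eta_{i(j-1)})+\omega_j,\qquad0\le j<\tau.$$
Then $\gamma^{\tau/2}[z_\tau]_G\le\frac12[z_0]_G+C\varepsilon$, where
$$\varepsilon=\max_{j<\tau}|\omega_j|+\frac1N\sum_i\max_{j<\tau}|\eta_{ij}-Gz_j|.$$

*Proof.* See Appendix A.

Let $\Lambda=1+\max_{G\in\mathcal G}\|F(G)\|$ and $b=32\log(2\Lambda/\sqrt\gamma)$. Each agent feeds the block only with those residuals that exceed a threshold. The threshold decreases until a deadline.

**Algorithm 1** (threshold law with integer deadline $\hat t\ge0$).

1. Set $h_k=\sqrt{b\,(1+(\hat t-k)_+)}$.
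2. Agent $i$ computes $y_{ik}$ by (6) and keeps $\eta_{ik}=y_{ik}\mathbf 1\{|y_{ik}|>h_k\}$.
3. At time $k=q\tau+j$, with $0\le j<\tau$, it applies
$$u_{ik}=-Kx_{ik}+\phi_j(\eta_{i(q\tau)},\dots,\eta_{i(k-1)}).$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $s_k^2=N^{-1}\sum_{j\le k}\|F^j\|^2$. For all $G\in\mathcal G$ and all deadlines, Algorithm 1 satisfies
$$\Delta_N(u;G)\le C\Big[\gamma^{\hat t}+\sum_{k=0}^\infty\gamma^k\min\{s_k^2,\ 1+(\hat t-k)_+\}\Big].\tag{9}$$
If $G$ is simply unstable and $\ell=\hat t-t_N(G)$, then
$$\Delta_N(u;G)\le CN^{-\alpha}\big[\gamma^{\ell}+(1+\ell_+)^{1-\alpha}\big].\tag{10}$$

*Proof.* See Appendix A.

In (10), an early deadline costs an exponential factor, while a late one costs only a power. The results of Section IV rest on this asymmetry.

### B. The benchmark for a known coupling

The next lemma shows that small individual efforts cannot stop the growth of the MF, however the agents coordinate in advance.

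**Lemma 3.** Let Assumptions 1 and 2 hold, and let $G$ be simply unstable. Put $\theta=\gamma^{1/14}$. There is $\epsilon\in(0,(1-\theta)/2]$ with the following property. Fix an integer $t\ge1$ and a value of $\mathcal D$, and set
$$\delta_j=\epsilon\theta^{t-j},\qquad O_j=\Big\{\sum_{l<j}|z_l|^2\le\sigma_t^2\Big\}.$$
Suppose that a decentralized law satisfies, for each $j<t$, at least one of the conditions
$$\text{(i)}\ \ \mathbb EV_j^2\le\delta_j^6,\qquad\quad\text{(ii)}\ \ \mathbb P\big(O_j\cap\{|\bar v_j|>\delta_j\sigma_j\}\big)\le\delta_j.$$
Then $\sum_{l\le t}\gamma^l\mathbb E|z_l|^2\ge\frac12\epsilon^2\gamma^t\sigma_t^2$.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $G$ be simply unstable. For all large $N$, every decentralized law satisfies $\Delta_N(u;G)\asymp\mathcal E(G)\ge cN^{-\alpha}$. Moreover, $\Delta_N^*(G)\asymp N^{-\alpha}$.

*Proofs.* See Appendix B.

## IV. MF Social Control with an Unknown Coupling

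Both lower bounds of this section come from the following comparison of two couplings.

**Lemma 4.** Let Assumptions 1 and 2 hold. Let $G_0,G_1\in\mathcal G$, with $G_1$ simply unstable and $\alpha_1=\alpha(G_1)$. Let $p_0,p_1$ be the corresponding densities of $\mathcal D$. There are constants $c,L_0$, independent of $G_0,p_0,p_1$, such that every decentralized law has the following property. If $L\ge L_0$,
$$\int p_1^2/p_0\le e^{L/8}\quad\text{and}\quad\mathcal E(G_0)\le e^{-L}N^{-\alpha_1},$$
then $\mathcal E(G_1)\ge cL^{1-\alpha_1}N^{-\alpha_1}$.

*Proof.* See Appendix B.

The mechanism is simple. To do well under $G_0$, an agent may react to pure noise only with probability $e^{-cL}$. It then also misses an MF smaller than $c\sqrt L$. Under $G_1$, the MF grows to that size.

### A. Design without data

A law is *data-free* if the distribution of $\mathcal D$ does not depend on $G$. The agents may still learn from their own states while they act.

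**Theorem 2.** Let Assumptions 1 and 2 hold.

a) Algorithm 1 with $\hat t=\lceil\log N/\log(1/\gamma)\rceil$ is data-free and stabilizing for every $G\in\mathcal G$. Its loss is
$$\Delta_N(u;G)=\begin{cases}O(1/N),&G\text{ stable},\\ O\big(N^{-\alpha}(\log N)^{1-\alpha}\big),&G\text{ simply unstable}.\end{cases}$$

b) Let $G_1\in\mathcal G$ be simply unstable and let $\beta>\alpha_1=\alpha(G_1)$. Suppose that data-free laws $u^N$ satisfy $\Delta_N(u^N;G_0)=O(N^{-\beta})$ at some $G_0\in\mathcal G$. Then, with $c$ depending on $G_1$ and $\beta$, for all large $N$,
$$\Delta_N(u^N;G_1)\ge cN^{-\alpha_1}(\log N)^{1-\alpha_1}.$$

*Proof.* See Appendix C.

### B. Data-driven design

Following [1], data are collected in a separate run of (1), which also obeys Assumption 1. In that run
$$u_{ik}=-K_0x_{ik}+\xi_{ik},\qquad0\le k<T,$$
and only agents 1 and 2 are probed, so $\xi_{ik}=0$ for $i\ge3$.

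**Assumption 3.** The matrices $A_0=A-BK_0$ and $A_0+G$, $G\in\mathcal G$, are Schur. The probing signals are deterministic, known, and bounded uniformly in $k$ and $N$.

The record contains the states and inputs of agents $1,\dots,r$ up to time $T$, where $2\le r\le N$. It may also contain $z_0,\dots,z_T$. Define
$$S=\begin{cases}T,&\text{if the MF state is recorded},\\ Tr^2/N^2,&\text{otherwise},\end{cases}\qquad\quad H=1+\frac{\log^2N}{S+\log N}.$$
The next lemma identifies $S$ as the effective sample size.

**Lemma 5.** Let Assumptions 1–3 hold, and let $p_G$ be the density of the record. There is $d_0>0$ such that, for $G,G'\in\mathcal G$,
$$\int\sqrt{p_Gp_{G'}}\le e^{-cS\|G-G'\|^2},\tag{11}$$
$$\int p_G^2/p_{G'}\le e^{CS\|G-G'\|^2}\quad\text{if }\|G-G'\|\le d_0.\tag{12}$$
If $S\ge d_0^{-2}$, there is an estimator $\hat G\in\mathcal G$ such that $\mathbb E_G\exp(cS\|\hat G-G\|^2)\le C$ for all $G\in\mathcal G$.

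**Theorem 3.** Let Assumptions 1–3 hold, and suppose that every $G\in\mathcal G$ is simply unstable. The following statements hold for all large $N$, all $T\ge0$ and all $r$.

a) Algorithm 1, with a deadline computed from the record, satisfies
$$\Delta_N(u;G)\le CH^{1-\alpha(G)}\Delta_N^*(G)\qquad\text{for all }G\in\mathcal G.$$

b) Let $G_1$ be an interior point of $\mathcal G$. There is $G_0\in\mathcal G$, depending on $N$ and $S$, such that every decentralized law based on the record satisfies
$$\Delta_N(u;G_1)\ge cH^{1-\alpha(G_1)}\Delta_N^*(G_1)\quad\text{or}\quad\Delta_N(u;G_0)\ge ce^{cH}\Delta_N^*(G_0).$$
Here $c$ may depend on $G_1$.

c) If $\mathcal G$ has nonempty interior, then
$$\inf_u\sup_{G\in\mathcal G}\frac{\Delta_N(u;G)}{H^{1-\alpha(G)}\Delta_N^*(G)}\asymp1.$$
Moreover, $\inf_u\sup_G\Delta_N(u;G)/\Delta_N^*(G)$ stays bounded as $N\to\infty$ if and only if $\liminf S/\log^2N>0$.

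*Proofs.* See Appendix C.

**Remark 3.** For the record used in [1], which consists of two agents and the MF state, the critical length is $T\asymp\log^2N$. Recording more agents does not lower it. Deleting the MF state raises it to $T\asymp N^2\log^2N$. A record with $S=O(\log N)$ gives the same uniform order as no record.

## V. Example

Take $n=m=1$, $A=\Gamma=0$, $B=Q=R=\Sigma_0=1$ and $\gamma=0.9$. Assumptions 1–3 of [1] hold for every $G$. Here $P=1$, $K=0$ and $F=G$.

At $G_1=100/81$ we have $\alpha=1/4$. By Proposition 1, no own-state law has loss $O(1/\sqrt N)$ there, even if $G_1$ is known.

Let $\mathcal G=[0,1.8]$. By Theorem 2, a data-free law with loss $O(1/\sqrt N)$ for the uncoupled system $G=0$ loses at least $cN^{-1/4}(\log N)^{3/4}$ at $G_1$. Algorithm 1 attains this order at $G_1$ and has loss $O(1/N)$ at $G=0$.

Now let $\mathcal G=[1.1,1.8]$ and $K_0=0.9$. Then $A_0=-0.9$ and $A_0+G\in[0.2,0.9]$, so Theorem 3 applies. The table lists the loss at $G_1$ for two recorded agents. Each order is optimal in the sense of Theorem 3b.

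| $T$ with the MF state, or $T/N^2$ without it | Order of the loss at $G_1$ |
|---|---|
| at most $\log N$ | $N^{-1/4}(\log N)^{3/4}$ |
| $(\log N)^{a}$, $1<a<2$ | $N^{-1/4}(\log N)^{3(2-a)/4}$ |
| at least $\log^2N$ | $N^{-1/4}$ |

## VI. Conclusion

For known individual dynamics and zero initial mean, we have found the order of the loss caused by an unknown, simply unstable coupling. Without data the extra factor is a fractional power of $\log N$. It becomes bounded exactly when the effective sample size reaches order $\log^2N$. Theorem 1 also covers the boundary $\gamma\lambda^2=1$ and repeated dominant eigenvalues, but we have not proved matching lower bounds there. Nonzero initial means and explosive training experiments are not treated.

## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

*Proof of Lemma 1.* We use the following consequence of Young's convolution inequality. If $\sqrt\gamma M$ is Schur and $\zeta_{k+1}=M\zeta_k+f_k$, then
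$$\sum_k\gamma^k|\zeta_k|^2\le C\Big(|\zeta_0|^2+\sum_k\gamma^k|f_k|^2\Big).\tag{13}$$
The constant is uniform on compact sets of such $M$. Applying (13) to (1) with $M=A_K$ shows that a law is stabilizing exactly when $\mathcal E(G)<\infty$. Applying it to (5) with the same $M$ gives (8).

For a stabilizing control, the cost splits into the costs of the deviations $x_{ik}-z_k$ and of the mean $z_k$. Their coefficients are $(A,B,Q,R)$ and $(A+G,B,\bar Q,R)$, respectively. Completing squares with (2) shows that $J_{soc}/N$ equals a term independent of the control plus
$$\sum_k\gamma^k\mathbb E\Big[\frac1N\sum_i|v_{ik}-\bar v_k|_{R_P}^2+|\bar v_k+\bar Kz_k|_{R_\Pi}^2\Big].$$
The stabilizing centralized control $v_{ik}=-\bar Kz_k$ makes this sum zero. Hence the sum equals $\Delta_N$, which gives the first inequality in (7).

For the second, apply (13) to
$$z_{k+1}=(F-B\bar K)z_k+B(\bar v_k+\bar Kz_k)+\bar w_k,$$
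and use $V_k^2=N^{-1}\sum_i|v_{ik}-\bar v_k|^2+|\bar v_k|^2$. ∎

*Proof of Lemma 2.* By compactness and the Cayley–Hamilton theorem,
$$|Gz|\le[z]_G\le C|z|,\qquad[Fz]_G\le C[z]_G.\tag{14}$$

*Step 1: a known model.* We claim that there is $\rho_1<\gamma^{-1/2}$ such that, for every $G\in\mathcal G$ and $z_0$, some input to $z_{j+1}=Fz_j+Bv_j$ gives
$$|v_j|+[z_j]_G\le C\rho_1^j[z_0]_G.\tag{15}$$
Choose $\rho_0<\rho_1<\gamma^{-1/2}$ with $\rho_0$ larger than $\rho(A_K)$ and $\max_{\mathcal G}\rho(F-B\bar K)$. The triangular identity
$$GF^j=GA_K^j+\sum_{l<j}GF^{j-1-l}\,GA_K^l$$
shows that $[z]_G\asymp\max_{j<n}|GA_K^jz|$, uniformly in $G$. By Cayley–Hamilton, $A_K^j=\sum_{l<n}c_{jl}A_K^l$ with $|c_{jl}|\le C\rho_0^j$. Therefore $[A_K^jz_0]_G\le C\rho_0^j[z_0]_G$.

Write $z_j=A_K^jz_0+\zeta_j$ and take $v_j=-\bar K\zeta_j$. Then $\zeta_0=0$ and
$$\zeta_{j+1}=(F-B\bar K)\zeta_j+GA_K^jz_0.$$
Hence $|\zeta_j|\le Cj\rho_0^j[z_0]_G$, which proves (15).

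*Step 2: definition of the maps.* Put $\tau_0=2n+m(2n+1)$. The length $\tau>\tau_0$ and a tolerance $\chi>0$ are fixed below. Given observations $\eta_j$, let $a=\max_{j<n}|\eta_j|$. If $a=0$, all inputs are zero. Otherwise proceed as follows.

- For $l=1,\dots,m$, apply $a\mathbf e_l$ at time $t_l=2n+(l-1)(2n+1)$, where $\mathbf e_l$ is the $l$th unit vector. Apply zero at all other times before $\tau_0$.
- Fix in advance a dense sequence in $\{(G',z'):G'\in\mathcal G,\ [z']_{G'}\le2\}$. Each member defines a noise-free trajectory $z'_j$ with coupling $G'$, initial state $az'$ and the inputs above. Its misfit is $\max_{j<\tau_0}|G'z'_j-\eta_j|$. Select the first member whose misfit is within $\chi a$ of the infimum. Denote its coupling and trajectory by $\tilde G$ and $\tilde z_j$.
- At times $\tau_0,\dots,\tau-1$, apply the input of Step 1 for $\tilde G$ and $\tilde z_{\tau_0}$.

These maps are causal and Borel. By (14), $[\tilde z_{\tau_0}]_{\tilde G}\le Ca$ with $C$ independent of $\tau$. By (15), we can fix $\tau$ so that
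$$\gamma^{\tau/2}[\tilde z_\tau]_{\tilde G}\le a/4.\tag{16}$$
All inputs are then at most $Ca$ in norm, which proves a). From now on, constants may depend on $\tau$ but not on $\chi$.

*Step 3: one agent.* Suppose that these inputs drive $z_{j+1}=Fz_j+Bv_j$, and that $|\eta_j-Gz_j|\le\varepsilon'$ for $j<\tau_0$. We show that
$$\gamma^{\tau/2}[z_\tau]_G\le\tfrac12[z_0]_G+C\varepsilon'.\tag{17}$$
We have $|a-[z_0]_G|\le\varepsilon'$. If $a\le\varepsilon'$, then $[z_0]_G$ and all inputs are $O(\varepsilon')$, and (17) follows from (14).

If $a>\varepsilon'$, then $[z_0/a]_G\le2$, so the infimum of the misfits is at most $\varepsilon'$. Hence
$$|Gz_j-\tilde G\tilde z_j|\le\varepsilon'':=2\varepsilon'+\chi a,\qquad j<\tau_0.$$
With $\tilde F=F(\tilde G)$, define
$$D_0(j)=GF^jz_0-\tilde G\tilde F^j\tilde z_0,\qquad D_l(j)=a(GF^j-\tilde G\tilde F^j)B\mathbf e_l.$$
Each sequence satisfies the recurrence given by the product of the characteristic polynomials of $F$ and $\tilde F$. This recurrence is monic, has order $2n$ and has bounded coefficients. So if the first $2n$ terms of one of the sequences are $O(\varepsilon'')$, all its terms up to index $\tau+n$ are $O(\varepsilon'')$.

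For $j<\tau_0$,
$$Gz_j-\tilde G\tilde z_j=D_0(j)+\sum_{l:\,t_l<j}D_l(j-1-t_l).$$
The times $j<2n$ therefore bound $D_0$. Successively for $l=1,\dots,m$, the times $t_l<j\le t_l+2n$ bound $D_l$.

All inputs are $O(a)$. For $j<n$, the vector $GF^jz_\tau-\tilde G\tilde F^j\tilde z_\tau$ is thus a combination of the terms just bounded, with bounded coefficients. Together with (16), this gives
$$\gamma^{\tau/2}[z_\tau]_G\le a/4+C(2\varepsilon'+\chi a).$$
Fix $\chi$ with $C\chi\le1/4$, and use $a\le[z_0]_G+\varepsilon'$. This proves (17).

*Step 4: averaging.* In the setting of b), let $v_{ij}$ be the input of agent $i$. Define $z^i_0=z_0$ and $z^i_{j+1}=Fz^i_j+Bv_{ij}$. Put $\varepsilon_i=\varepsilon+\max_j|\eta_{ij}-Gz_j|$.

Each amplitude $a_i$ differs from $\max_{j<n}|Gz_j|$ by at most $\max_j|\eta_{ij}-Gz_j|$. It therefore differs from the average amplitude by at most $\varepsilon_i$. It follows that $|z_j-z_j^i|\le C\varepsilon_i$ and $|\eta_{ij}-Gz^i_j|\le C\varepsilon_i$ for $j<\tau_0$. Thus (17) applies to $z^i$ with $\varepsilon'=C\varepsilon_i$.

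By linearity, $|z_\tau-N^{-1}\sum_iz^i_\tau|\le C\varepsilon$. Averaging (17) over $i$ proves b). ∎

*Proof of Theorem 1.* The estimates are pathwise until expectations are taken at the end. Define
$$f_k^2=\frac1N\sum_i|w_{ik}|^2\mathbf 1\{|w_{ik}|>h_k/2\},\qquad g_k=\sum_{j<k}\Lambda^{k-j}f_j,\qquad\Phi=\sum_k\gamma^kf_k^2,$$
$$M_k=\min\{h_k^2,|z_k^0|^2\}+g_k^2,\qquad\varsigma=\min\{k:\ |Gz_k|>h_k/2\ \text{ or }\ k=\hat t\}.$$

*Before $\varsigma$.* For $j<\varsigma$, we have $|\eta_{ij}|\le2|w_{ij}|\mathbf 1\{|w_{ij}|>h_j/2\}$. Lemma 2a and (5) give, for $k\le\varsigma$,
$$V_k\le C\sum_{k-\tau<j<k}f_j,\qquad|z_k-z_k^0|\le Cg_k,\qquad\min\{h_k^2,|Gz_k|^2\}\le CM_k.$$
Either $h_\varsigma<2|Gz_\varsigma|$, or $\varsigma=\hat t$ and $h_\varsigma^2=b$. Hence
$$\sum_{k<\varsigma}\gamma^k(|Gz_k|^2+V_k^2)+\gamma^\varsigma h_\varsigma^2\le C\Big(\gamma^{\hat t}+\Phi+\sum_{k\le\hat t}\gamma^kM_k\Big).\tag{18}$$

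*After $\varsigma$.* Put $d_k=h_k+f_k$, and let $\mathsf d_q$ be the sum of $d_k$ over the block $q\tau\le k<(q+1)\tau$. At all times,
$$|\bar w_k|\le d_k,\qquad\Big(\frac1N\sum_i|\eta_{ik}-Gz_k|^2\Big)^{1/2}\le2d_k.$$
Lemma 2b gives
$$\gamma^{\tau/2}[z_{(q+1)\tau}]_G\le\tfrac12[z_{q\tau}]_G+C\mathsf d_q.\tag{19}$$
Within block $q$, induction using (14) and Lemma 2a gives
$$|Gz_k|+V_k\le C([z_{q\tau}]_G+\mathsf d_q).\tag{20}$$

Let $k_0=q_0\tau$ be the largest multiple of $\tau$ not exceeding $(\varsigma-n)_+$. If $\varsigma<n$, then $k_0=0$ and $[z_{k_0}]_G\le C|z_0|$. Otherwise, for $j<n$,
$$GF^jz_{k_0}=Gz_{k_0+j}-\sum_{l<j}GF^{j-1-l}(B\bar v_{k_0+l}+\bar w_{k_0+l}).$$
All times on the right precede $\varsigma$ and lie in block $q_0$, so $[z_{k_0}]_G\le C\mathsf d_{q_0}$.

Now iterate (19) from $q_0$, sum the discounted squares, and use (20). Since $h_k$ is nonincreasing,
$$\sum_{k\ge k_0}\gamma^k(|Gz_k|^2+V_k^2)\le C\Big(|z_0|^2+\sum_{k\ge k_0}\gamma^kd_k^2\Big)\le C\big(|z_0|^2+\gamma^{k_0}h_{k_0}^2+\Phi\big).$$
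Because $0\le\varsigma-k_0<\tau+n$, we have $\gamma^{k_0}h_{k_0}^2\le C\gamma^\varsigma h_\varsigma^2$. Combining this with (18) and (8) yields
$$\mathcal E(G)\le C\Big(\frac1N+\gamma^{\hat t}+\mathbb E\Phi+\sum_{k\le\hat t}\gamma^k\mathbb EM_k\Big).$$

*Expectations.* Put $\mu=e^{-b/32}=\sqrt\gamma/(2\Lambda)$. For $w\sim\mathcal N(0,I_n)$,
$$\mathbb Ef_k^2\le e^{-h_k^2/16}\,\mathbb E\big[|w|^2e^{|w|^2/4}\big]\le C\mu^{2(\hat t-k)_+}.$$
Since $\Lambda\mu\le1/2$, Minkowski's inequality gives $\mathbb Eg_k^2\le C\mu^{2(\hat t-k)}$ for $k\le\hat t$. Since $\mu^2\le\gamma/4$,
$$\mathbb E\Phi+\sum_{k\le\hat t}\gamma^k\mathbb Eg_k^2\le C\gamma^{\hat t}.$$
Finally, $\mathbb E|z_k^0|^2\le Cs_k^2$ and $s_0^2=1/N$. With (7), this proves (9).

If $G$ is simply unstable, then $s_k\asymp\sigma_k$ by (4). For $M\ge1$, split the next sum where $\sigma_k^2=M$. Both parts are geometric, because $\gamma<1<\gamma\lambda^2$. By (3),
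$$\sum_k\gamma^k\min\{\sigma_k^2,M\}\le CN^{-\alpha}M^{1-\alpha}.$$
For $k\le t_N(G)$ we have $\sigma_k\le1$. For larger $k$ we have $(\hat t-k)_+\le\ell_+$. Taking $M=1+\ell_+$ proves (10). ∎

## Appendix B: Proofs of Lemma 3, Proposition 1 and Lemma 4

We first recall two standard tools.

*Change of measure.* Let $w_l$ be standard Gaussian vectors, each independent of the past, and let $\psi_l$ be determined by the past. Let $\mathsf P$ be the joint law of some initial information and $(w_l+\psi_l)_{l<j}$. Let $\mathsf Q$ be the same law with $\psi\equiv0$. Then
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\tfrac12\sum_l\mathbb E|\psi_l|^2,\tag{21}$$
$$\mathsf P(U)\le\big(e^M\mathsf Q(U)\big)^{1/2}\quad\text{if }\sum_l|\psi_l|^2\le M\text{ surely}.\tag{22}$$
Inequality (21) follows from the chain rule and convexity. For (22), reweight by $Z=\exp\sum_l(-\psi_l^\top w_l-|\psi_l|^2/2)$. The shifted vectors then have law $\mathsf Q$, and $\mathbb EZ^{-1}\le e^M$. The Cauchy–Schwarz inequality gives the claim.

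*Hellinger distance.* The distance defined by $\mathsf h^2(\mathsf P,\mathsf Q)=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2$ satisfies $\mathsf h^2\le\mathrm{KL}$ and
$$\Big|\int\varphi\,d(\mathsf P-\mathsf Q)\Big|\le\mathsf h(\mathsf P,\mathsf Q)\Big(2\int\varphi^2\,d(\mathsf P+\mathsf Q)\Big)^{1/2}.\tag{23}$$

*Proof of Lemma 3.* Constants in this proof do not depend on $\epsilon$. We choose deterministic vectors $\nu_0,\dots,\nu_{t-1}$ recursively. Put
$$\zeta_0=0,\qquad\zeta_{j+1}=F\zeta_j+B\nu_j,\qquad\Omega_j=\{|\bar v_l-\nu_l|\le\delta_l\sigma_l\text{ for all }l<j\}.$$
By (4) and (5), on $\Omega_j$ we have
$$|z_j-\zeta_j-z_j^0|\le C\sum_{l<j}\lambda^{j-l}\delta_l\sigma_l\le C\epsilon\sigma_j.\tag{24}$$
In particular, $\mathbb E[|z_j-\zeta_j|^2\mathbf 1_{\Omega_j}]\le C\sigma_j^2$.

Let $O=\{\sum_{l\le t}|z_l|^2\le\epsilon^2\sigma_t^2\}$. We show that $\nu_j$ can be chosen so that
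$$\mathbb P\big(O\cap(\Omega_j\setminus\Omega_{j+1})\big)\le2m\delta_j.\tag{25}$$
If (ii) holds, or if $\mathbb P(\Omega_j)\le\delta_j$, take $\nu_j=0$. Otherwise (i) holds, and we argue as follows.

Let $Y_i$ consist of $x_{i0}$ and the vectors $w_{il}+G(z_l-\zeta_l)\mathbf 1_{\Omega_l}$, $l<j$. On $\Omega_j$ these vectors equal $y_{il}-G\zeta_l$. So on that event $v_{ij}$ is a fixed function of $Y_i$. Let $\mathsf Q$ be the law of $(x_{i0},w_{i0},\dots,w_{i(j-1)})$. By (21),
$$\mathrm{KL}\big(\mathrm{Law}(Y_1,\dots,Y_N)\,\|\,\mathsf Q^{\otimes N}\big)\le CN\sum_{l<j}\sigma_l^2\le CN\sigma_j^2.$$

Let $E\subset\Omega_j$ have probability at least $\delta_j$. Conditioning on $\mathbf 1_E$ raises the average relative entropy by at most $\log2$, and $N\sigma_j^2\ge1$. Also, relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, a device familiar from [19]. Therefore
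$$\frac1N\sum_i\mathrm{KL}\big(\mathrm{Law}(Y_i\mid E)\,\|\,\mathsf Q\big)\le C\sigma_j^2/\delta_j.$$
Moreover, $\mathbb E[V_j^2\mid E]\le\delta_j^5$ by (i).

Let $\upsilon$ be a coordinate of $\bar v_j$, and let $E_-,E_+$ be two such events. Apply (23) to the two conditional laws of each $Y_i$. The triangle inequality for $\mathsf h$ and the Cauchy–Schwarz inequality over $i$ give
$$\big|\mathbb E[\upsilon\mid E_+]-\mathbb E[\upsilon\mid E_-]\big|\le C(\sigma_j^2/\delta_j)^{1/2}\delta_j^{5/2}=C\delta_j^2\sigma_j.\tag{26}$$
Choose quantiles $a_-,a_+$ with
$$\mathbb P(\Omega_j,\upsilon<a_-)\le\delta_j\le\mathbb P(\Omega_j,\upsilon\le a_-),\qquad\mathbb P(\Omega_j,\upsilon>a_+)\le\delta_j\le\mathbb P(\Omega_j,\upsilon\ge a_+).$$
Taking $E_-=\Omega_j\cap\{\upsilon\le a_-\}$ and $E_+=\Omega_j\cap\{\upsilon\ge a_+\}$ in (26) gives $a_+-a_-\le C\delta_j^2\sigma_j$. For small $\epsilon$, this is at most $\delta_j\sigma_j/\sqrt m$. Use $a_-$ as the corresponding coordinate of $\nu_j$. A union bound over the $m$ coordinates proves (25).

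Summing (25) gives $\mathbb P(O\setminus\Omega_t)\le C\epsilon$. On $O\cap\Omega_t$, (24) implies $|\zeta_t+z_t^0|\le C\epsilon\sigma_t$. The vector $z^0_t$ is Gaussian with covariance at least $F^t\Sigma_0(F^t)^\top/N$. It therefore has variance at least $c\sigma_t^2$ in some direction. Since $\zeta_t$ is deterministic, $\mathbb P(O\cap\Omega_t)\le C\epsilon$.

For small $\epsilon$ we obtain $\mathbb P(O)\le1/2$, which proves the lemma. ∎

*Proof of Proposition 1.* Let $t=\lceil t_N(G)\rceil$, so that $\sigma_t\ge1$ and $\gamma^t\ge\gamma N^{-\alpha}$. Fix a value of $\mathcal D$. If $\mathcal E(G)\le\epsilon^6\gamma^t$, then $\mathbb EV_j^2\le\epsilon^6\gamma^{t-j}\le\delta_j^6$ for all $j<t$, and Lemma 3 applies. In all cases,
$$\mathcal E(G)\ge\min\{\epsilon^6,\epsilon^2/2\}\,\gamma^t.$$
Averaging over $\mathcal D$ preserves this bound. Since $\alpha<1$, the term $1/N$ in (7) can be absorbed for large $N$. The upper bound on $\Delta_N^*(G)$ is (10) with $\hat t=t$. ∎

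*Proof of Lemma 4.* Subscripts $0$ and $1$ on $\mathbb P$ and $\mathbb E$ indicate the coupling. The quantities $\lambda,\sigma_k,\epsilon$ refer to $G_1$.

Put $\kappa=1/(16+16\|G_1\|^2)$, and let $t$ be the largest integer with $\sigma_t^2\le\kappa L$. For large $L_0$ we have $t\ge1$, $\sigma_t\ge1$ and $\sigma_t^2\asymp L$. By (3), it suffices to prove
$$\mathcal E(G_1)\ge\tfrac14\epsilon^2\gamma^t\sigma_t^2.\tag{27}$$
We may assume $\mathcal E(G_1)\le\gamma^t\sigma_t^2$. Together with the hypothesis on $G_0$ and (3), this gives
$$\mathbb E_1V_j^2\le L\gamma^{t-j}\quad(j<t),\qquad\quad\sum_{l\le t}\mathbb E_0(|z_l|^2+V_l^2)\le Le^{-L}.\tag{28}$$

*Step 1: the agents hardly act while the MF is small.* Fix $j<t$ and let $\iota$ be an independent, uniformly chosen agent. The vector $v_{\iota j}$ is the same function of
$$X=(\iota,\mathcal D,x_{\iota0},y_{\iota0},\dots,y_{\iota(j-1)})$$
under both couplings. Let $U$ be the set of values of $X$ for which $|v_{\iota j}|>e^{-L/4}$. For $a\in\{0,1\}$, let $\mathsf Q_a$ be the law of $X$ when $\mathcal D$ has density $p_a$ and the residuals are replaced by independent standard Gaussian vectors.

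By (28) and Markov's inequality, $\mathbb P_0(X\in U)\le Le^{-L/2}$. By (21) and (28), the law of $X$ under $G_0$ has relative entropy at most $CLe^{-L}$ with respect to $\mathsf Q_0$. Pinsker's inequality gives $\mathsf Q_0(U)\le CLe^{-L/2}$. The Cauchy–Schwarz inequality then gives
$$\mathsf Q_1(U)\le\big(e^{L/8}\mathsf Q_0(U)\big)^{1/2}\le Ce^{-L/8}.$$

Under $G_1$, apply (22) to the noise of agent $\iota$ alone, with $\psi_l=G_1z_l\mathbf 1_{O_{l+1}}$. These shifts satisfy $\sum_l|\psi_l|^2\le\|G_1\|^2\sigma_t^2\le L/16$. On $O_j$ they reproduce the true residuals. Hence
$$\mathbb P_1(O_j\cap\{X\in U\})\le Ce^{-L/32}.$$
Using (28) once more,
$$\mathbb E_1\big[|\bar v_j|\mathbf 1_{O_j}\big]\le\mathbb E_1\big[|v_{\iota j}|\mathbf 1_{O_j}\big]\le e^{-L/4}+C\sqrt L\,e^{-L/64}.\tag{29}$$

*Step 2: Lemma 3 applies for at least half of the data.* Call $j<t$ *early* if $L\gamma^{(t-j)/2}\le\epsilon^7$. For an early index, (28) gives $\mathbb E_1V_j^2\le\delta_j^7$. Thus condition (i), evaluated conditionally on $\mathcal D$, fails with probability at most $\delta_j$.

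For every other index, $t-j\le C\log L$. Hence $\delta_j\ge L^{-C}$ and $\sigma_j\ge L^{-C}$. By (29) and two applications of Markov's inequality, the conditional version of (ii) fails with probability at most
$$C\sqrt L\,e^{-L/64}/(\delta_j^2\sigma_j).$$
This is at most $\delta_j$ when $L_0$ is large.

Since $\sum_{j<t}\delta_j\le1/2$, the hypotheses of Lemma 3 hold for a set of values of $\mathcal D$ of $\mathbb P_1$-probability at least $1/2$. Averaging its conclusion proves (27). ∎

## Appendix C: Proofs of Theorem 2, Lemma 5 and Theorem 3

*Proof of Theorem 2.* a) The right side of (9) is finite, so the law is stabilizing. Also $\gamma^{\hat t}\le1/N$. For a stable coupling, $\sum_k\gamma^ks_k^2=O(1/N)$. For a simply unstable coupling, $0\le\ell\le C\log N$, and (10) applies.

b) Fix $\beta'$ with $\alpha_1<\beta'<\min\{\beta,1\}$. By (7), $\mathcal E(G_0)\le N^{-\beta'}$ for large $N$. Apply Lemma 4 with $p_0=p_1$ and $L=(\beta'-\alpha_1)\log N$. Proposition 1 converts the resulting bound on $\mathcal E(G_1)$ into the stated bound. ∎

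*Proof of Lemma 5.* All variables in this proof belong to the training run.

*Step 1: a sufficient statistic.* Put
$$Y_i=(x_{i0},y_{i0},\dots,y_{i(T-1)}),\qquad W_i=(x_{i0},w_{i0},\dots,w_{i(T-1)}).$$
Let $\bar Y,\bar W$ be their population averages, and let $\Sigma_W=\mathrm{Cov}(W_i)$. The record of agent $i$ is equivalent to $Y_i$, and the MF record is equivalent to $\bar Y$. These equivalences do not involve $G$.

We have $Y_i-\bar Y=W_i-\bar W$. Solving the mean dynamics gives
$$\bar Y=\mathsf M_G\bar W+(\mathsf M_G-I)\mathbf b.$$
Here $\mathbf b$ consists of a zero block followed by the blocks $B(\xi_{1k}+\xi_{2k})/N$, so $|\mathbf b|\le C\sqrt T/N$. The matrix $\mathsf M_G$ is block lower triangular and Toeplitz, with diagonal $I$ and $l$th subdiagonal $G(A_0+G)^{l-1}$. Its inverse has subdiagonals $-GA_0^{l-1}$. By Assumption 3 and compactness, uniformly in $T$,
$$\|\mathsf M_G\|+\|\mathsf M_G^{-1}\|\le C,\qquad\|\mathsf M_G-\mathsf M_{G'}\|\le C\|G-G'\|.\tag{30}$$

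Let $q=N$ if the MF is recorded, and $q=r$ otherwise. The record is equivalent to $X=q^{-1/2}\sum_{i\le q}Y_i$ together with the vectors $W_i-q^{-1}\sum_{i'\le q}W_{i'}$, $i\le r$. These vectors are independent of $X$, and their law does not depend on $G$. We may therefore replace the record by $X$.

The vector $X$ is Gaussian with mean $\sqrt q(\mathsf M_G-I)\mathbf b$ and covariance
$$\frac qN\mathsf C_G+\Big(1-\frac qN\Big)\Sigma_W,\qquad\mathsf C_G=\mathsf M_G\Sigma_W\mathsf M_G^\top.\tag{31}$$
By (30), the spectra of these covariances lie in a fixed interval $[c,C]$.

*Step 2: the divergences.* For $p=\mathcal N(a,\nu)$ and $p'=\mathcal N(0,1)$, the quantities $\mathrm{KL}(p\|p')$, $-\log\int\sqrt{pp'}$ and $\log\int p^2/p'$ equal, respectively,
$$\frac{\nu-1-\log\nu+a^2}2,\qquad\frac12\log\frac{1+\nu}{2\sqrt\nu}+\frac{a^2}{4(1+\nu)},\qquad-\frac12\log\big(\nu(2-\nu)\big)+\frac{a^2}{2-\nu}.$$
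The last formula requires $\nu<2$.

Now take two Gaussian laws whose covariance spectra lie in $[c,C]$. By simultaneous diagonalization, the first two quantities are comparable to
$$\|\text{difference of covariances}\|_F^2+|\text{difference of means}|^2,\tag{32}$$
with constants independent of the dimension. The same holds for the third when the covariances are close enough in spectral norm.

In the experiment without probing, $\sqrt N\bar Y\sim\mathcal N(0,\mathsf C_G)$ and $cI\le N\,\mathrm{Cov}(z_k)\le CI$. The chain rule for that experiment gives
$$\mathrm{KL}\big(\mathcal N(0,\mathsf C_G)\,\|\,\mathcal N(0,\mathsf C_{G'})\big)=\frac N2\sum_{k<T}\mathbb E_G|(G-G')z_k|^2\asymp T\|G-G'\|^2.$$
Hence $\|\mathsf C_G-\mathsf C_{G'}\|_F^2\asymp T\|G-G'\|^2$.

Note that $S=Tq^2/N^2$. By (31), the covariance term of (32) for $X$ is comparable to $S\|G-G'\|^2$. By (30), the mean term is at most $CqT\|G-G'\|^2/N^2\le CS\|G-G'\|^2$. Also by (30), the covariances are close in spectral norm when $\|G-G'\|\le d_0$ and $d_0$ is small. This proves (11) and (12).

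*Step 3: the estimator.* We use a net, in the manner of Le Cam [20]. Let $\hat G$ maximize the likelihood over a maximal $S^{-1/2}$-separated subset of $\mathcal G$. Let $G^\circ$ be a point of this net within $S^{-1/2}$ of $G$. For each net point $G'$, (11) gives
$$\mathbb P_{G^\circ}(\hat G=G')\le\mathbb P_{G^\circ}(p_{G'}\ge p_{G^\circ})\le e^{-cS\|G'-G^\circ\|^2}.$$
At most $(2j+1)^{n^2}$ net points lie within $jS^{-1/2}$ of $G^\circ$. Therefore $\mathbb E_{G^\circ}\exp(\frac c2S\|\hat G-G^\circ\|^2)\le C$.

By (12), $\int p_G^2/p_{G^\circ}\le C$. The Cauchy–Schwarz inequality transfers the bound to $\mathbb E_G$, with $c/4$ in place of $c/2$. The inequality $S\|\hat G-G\|^2\le2S\|\hat G-G^\circ\|^2+2$ completes the proof. ∎

*Proof of Theorem 3.* By Proposition 1, $\Delta_N^*(G)\asymp N^{-\alpha(G)}$ and $\Delta_N\asymp\mathcal E$, uniformly on $\mathcal G$.

a) If $S<\log N$, then $H\asymp\log N$, and the deadline of Theorem 2a suffices.

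Otherwise take $\hat G$ from Lemma 5, and put $\Xi=t_N(\hat G)-t_N(G)$. Since $\lambda$ is Lipschitz and bounded away from one, $|\Xi|\le C\|\hat G-G\|\log N$. Also $\log^2N/S\le2H$. Thus, for some $c_1>0$,
$$\mathbb E_G\exp(c_1\Xi^2/H)\le C.$$
Choose $C_1$ so that $|\Xi|\le c_1\Xi^2/(H\log(1/\gamma))+C_1H$ for all real $\Xi$, and use the deadline
$$\hat t=\lceil t_N(\hat G)+C_1H\rceil.$$
Then $\ell=\hat t-t_N(G)$ satisfies $\gamma^\ell\le\exp(c_1\Xi^2/H)$ and $\mathbb E_G(1+\ell_+)\le CH$. The record is independent of the controlled run, so (10) applies conditionally on it. Taking expectations and using Jensen's inequality gives $\Delta_N(u;G)\le CN^{-\alpha}H^{1-\alpha}$.

b) For a small constant $\varrho_0>0$, set
$$\varrho=\frac{\varrho_0\log N}{S+\log N},\qquad G_0=G_1-\varrho F(G_1).$$
Since $\varrho\le\varrho_0$, we have $G_0\in\mathcal G$ and $\|G_0-G_1\|\le d_0$. Moreover, $\lambda(G_0)=(1-\varrho)\lambda(G_1)$. Writing $\alpha_a=\alpha(G_a)$, we obtain
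$$\alpha_0\ge\alpha_1+c_2\varrho,\qquad c_2=\alpha_1/\log\lambda(G_1).$$

Put $L=\frac12c_2\varrho\log N=\frac12c_2\varrho_0(H-1)$. Since $S\varrho\le\varrho_0\log N$, (12) gives
$$\log\int p_{G_1}^2/p_{G_0}\le CS\varrho^2\le C\varrho_0\,\varrho\log N\le L/8,$$
provided that $\varrho_0$ is small enough.

If $L<L_0$, then $H$ is bounded, and the first alternative holds by the definition of $\Delta_N^*$. If $L\ge L_0$, then $L\asymp H$, and Lemma 4 gives
$$\mathcal E(G_1)\ge cH^{1-\alpha_1}N^{-\alpha_1}\quad\text{or}\quad\mathcal E(G_0)>e^{-L}N^{-\alpha_1}\ge e^{L}N^{-\alpha_0}.$$
These are the two stated alternatives.

c) Since $e^{cH}\ge cH\ge cH^{1-\alpha_0}$, parts a) and b) give the first assertion. They also place $\inf_u\sup_G\Delta_N(u;G)/\Delta_N^*(G)$ between $cH^{1-\alpha_1}$ and $CH$. This ratio is therefore bounded exactly when $H$ is bounded, that is, when $\liminf S/\log^2N>0$. ∎
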